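# What the Retrace Discrepancy Certifies: Global Optimality on a Non-Markov Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-discrepancy and its off-policy extension, the Retrace discrepancy, are minimised to learn memory. Their detection theorems explain what a nonzero discrepancy reveals. We ask what an agent gains by making it small. We study finite discounted POMDPs with at least three actions, use the trace pair $(0,1)$, and compare stationary policies on a fixed representation.

If the Retrace discrepancy vanishes for almost all policy pairs, the one-step model of any fully supported behaviour gives the exact return of every policy. This conclusion is exponentially unstable, but its main consequence for control survives. If the discrepancy is at most $\varepsilon$ for all nearby policy pairs, every greedy temporal-difference fixed point is within $\tilde O(H^4\kappa^{-2}\varepsilon)$ of the global optimum. Here $H$ is the effective horizon and $\kappa$ is a lower bound on observation occupancy over the policy class. The bound does not depend on the number of latent states.

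The off-policy information is essential. We construct POMDPs whose on-policy λ-discrepancy is zero for every stationary policy and every trace pair, yet greedy fixed points can earn an arbitrarily small fraction of the optimum and policy optimisation is NP-hard.

## 1 Introduction

Dynamic programming turns a local condition into a global guarantee. In a Markov decision process (MDP), a policy that is greedy for its own value function is optimal. Partial observability breaks this implication. Policy improvement on observations gives only local guarantees (Jaakkola et al., 1995), suboptimal strict local optima occur (Müller & Montúfar, 2022), and finding the best stochastic memoryless policy is NP-hard (Vlassis et al., 2012). These difficulties persist after memory is added, which led Toro Icarte et al. (2020) to ask what property of a memory ensures global optimality.

The usual answers require rewards and transitions, or optimal values, to be nearly constant across histories that share a representation (Majeed & Hutter, 2018; Subramanian et al., 2022; Sinha & Mahajan, 2024). Discrepancy methods avoid comparing histories. Allen et al. (2024) compare two TD(λ) critics on the agent's own representation. Anonymous (2027) extends the comparison to replay using Retrace (Munos et al., 2016), and proves that an on-policy detection witness gives off-policy detection for almost every policy pair. Neither paper derives a control guarantee from a small discrepancy.

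We show that the Retrace discrepancy provides such a guarantee and that the on-policy discrepancy cannot. The reason is clipping. The difference between the two Retrace critics has a kink where behaviour and target coincide. The size of this kink measures how an earlier decision changes the value of a later one through information the representation has lost. When the kinks are small, values satisfy a differential form of the Bellman equation. A homotopy in policy space then turns this local equation into a global bound.

Our contributions, for finite discounted POMDPs with at least three actions and the trace pair $(0,1)$, are:

- An identically zero Retrace discrepancy makes offline dynamic programming exact for stationary policies on the representation (Theorem 1).
- Under observation coverage, a uniformly small discrepancy restores the Bellman-residual bound over these policies, with polynomial constants (Theorem 2). This is our main result.
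- The on-policy discrepancy gives neither guarantee, even when it vanishes for all stationary policies and all trace parameters (Theorem 5).

## 2 Background

### 2.1 Partial observability and the effective MDP

We follow the finite model of Anonymous (2027). A latent state $z$ has initial law $\zeta$, transition kernel $T(z'\mid z,a)$, mean reward $r(z,a)$ and observation $\omega=g(z)\in\Omega$. Stochastic observations are included by making them part of $z$. Rewards lie in $[-1,1]$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. States and observations unreachable under every policy are discarded.

Let $\Pi=\prod_\omega\Delta(\mathcal A)$ be the stationary observation-based policies and $\Pi^\circ$ those with full support. Write $J(\pi)$ for the expected discounted return and $d_\pi$ for the normalised discounted occupancy. For arrays $x,q$ on $\Omega\times\mathcal A$, put
$$\|x\|=\max_\omega\sum_a|x(a\mid\omega)|,\qquad (x\cdot q)(\omega)=\sum_a x(a\mid\omega)\,q(\omega,a).$$

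A behaviour $\mu$ induces the posterior $w_\mu(z\mid\omega)=d_\mu(z)/d_\mu(\omega)$ on $g^{-1}(\omega)$. Averaging rewards and transitions over it gives the *effective MDP* $M_\mu$ on $\Omega$, with kernel $T_\mu$. This is the model that one-step methods solve when trained on data with this sampling law (Singh et al., 1994). Let $J_\mu(\pi)$ be the return of $\pi$ in $M_\mu$, started from the initial observation law.

### 2.2 The Retrace discrepancy

The Retrace value $Q^\lambda_{\mu,\pi}$ is the solution $q$ of
$$\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^t\Big(\prod_{u=1}^t c_u\Big)\big(r_{t+1}+\gamma(\pi\cdot q)(\omega_{t+1})-q(\omega_t,a_t)\big)\,\Big|\,\omega_0=\omega,\ a_0=a\Big]=0,\tag{1}$$
where $z_0\sim w_\mu(\cdot\mid\omega)$ and $c_u=\lambda\min\{1,\pi(a_u\mid\omega_u)/\mu(a_u\mid\omega_u)\}$.

Anonymous (2027, Theorem 1) proves that adding the left side of (1) to $q$ is a $\gamma$-contraction in the supremum norm, for any traces with $0\le\mu c\le\pi$. The solution is therefore unique. The critic $Q^0_{\mu,\pi}$ is the action value of $\pi$ in $M_\mu$, and $Q^1_{\beta,\beta}$ is the Monte Carlo value of $\beta$. We study
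$$D_{\mu,\pi}=\|Q^1_{\mu,\pi}-Q^0_{\mu,\pi}\|_\infty .$$
Taking $\mu=\pi$ gives the on-policy λ-discrepancy for this trace pair.

## 3 From discrepancy to control

**Setting.** We assume $|\mathcal A|\ge3$. A two-action problem can be included by duplicating an action and measuring the discrepancy in the enlarged problem. All results also apply to an agent with a fixed finite memory, by reading $\omega$ as the observation–memory pair.

### 3.1 Zero discrepancy makes offline planning exact

**Theorem 1 (Exact returns from one behaviour).** *Suppose $D_{\mu,\pi}=0$ for Lebesgue-almost every $(\mu,\pi)$. Then*
$$J_\mu(\pi)=J(\pi)\qquad\text{for every }\mu\in\Pi^\circ\text{ and }\pi\in\Pi.$$
*In particular, every optimal policy of $M_\mu$ maximises $J$ over $\Pi$.*

For rational input data, a best policy on the representation can then be found in polynomial time by linear programming. It can be chosen deterministic.

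The proof continues the identity $D=0$ algebraically to traces that are not clipped. This shows that $J$ has the rational form of an MDP return, and a degree count identifies it with $J_\mu$. Appendix A.2 gives the argument.

### 3.2 Small discrepancy makes greedy policies nearly optimal

A learned memory will not have exactly zero discrepancy, and Theorem 1 is fragile. Proposition 6 gives an exponentially small discrepancy together with a constant error in $J_\mu(\pi)$. A robust guarantee therefore cannot come from showing that each effective MDP is an accurate model. Nevertheless, one exists.

Fix an exploration rate $\theta\in[0,1)$, let $\Pi_\theta=(1-\theta)\Pi+\theta\pi_{\rm unif}$, and define
$$\kappa=\min_{\beta\in\Pi_\theta}\min_\omega d_\beta(\omega),\qquad \eta(\beta)=\max_{\pi\in\Pi_\theta}\max_\omega\big((\pi-\beta)\cdot Q^0_{\beta,\beta}\big)(\omega).$$
The coverage $\kappa$ is automatically positive when $\theta>0$. The residual $\eta(\beta)$ is the largest one-step improvement visible to the policy's own TD(0) critic. It is zero exactly at the fixed points of $\theta$-greedy Sarsa, with any tie-breaking.

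**Theorem 2 (Bellman-residual bound under partial observability).** *Assume $\kappa>0$ and let $\varepsilon\in(0,1]$. Suppose $D_{\mu,\pi}\le\varepsilon$ for all $\mu,\pi\in\Pi^\circ$ with $\|\mu-\pi\|\le\kappa/(64H^2)$. Then every $\beta\in\Pi_\theta$ satisfies*
$$\max_{\pi\in\Pi_\theta}J(\pi)-J(\beta)\le 2H\eta(\beta)+\mathcal E,\qquad \mathcal E=C_0\,\frac{H^4\log|\mathcal A|}{\kappa^2}\;\varepsilon\log^3\frac{8H}{\varepsilon},$$
*where $C_0$ is a universal constant.*

In an MDP the corresponding bound is $H\eta(\beta)$. The hypothesis involves only slightly off-policy pairs, such as those produced by recent replay. The conclusion compares $\beta$ with policies arbitrarily far away.

The proof has two parts. With $Q_\beta=Q^1_{\beta,\beta}$ and $V_\beta=\beta\cdot Q_\beta$, we first show that every direction $\xi$ in policy space satisfies
$$\big\|\mathrm dQ_\beta[\xi]-\gamma T_\beta\,\mathrm dV_\beta[\xi]\big\|_\infty\le\sigma\|\xi\|,\tag{2}$$
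where $\sigma=\tilde O(H^2\kappa^{-2}\varepsilon)$. This is the derivative of the Bellman equation, except that its kernel may change with $\beta$. Integrating along a straight line therefore does not give a Bellman equation.

Instead, we join $\beta$ to any $\pi$ through fixed points of smoothed greedy rules. Along this path the value can rise only slightly, however the kernel changes. See Appendices A.3–A.6.

### 3.3 Consequences for detection and learning

The generic detection theorem of Anonymous (2027) assumes an on-policy witness. A failure of control also guarantees detection, with constant probability.

**Corollary 3 (Detection without an on-policy witness).** *Assume $\kappa>0$. Suppose some $\beta\in\Pi_\theta$ has $\max_{\Pi_\theta}J-J(\beta)>H\eta(\beta)$, as any suboptimal greedy fixed point does. If $\mu,\pi$ are independent and uniform on $\Pi$, then $\Pr(D_{\mu,\pi}>0)\ge1/2$.*

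**Corollary 4 (Polynomial-time learning).** *Assume the hypotheses of Theorem 2, with $\kappa$ known and restarts from $\zeta$ available. For $\delta\in(0,1)$, conservative policy iteration returns, with probability at least $1-\delta$, a policy within $\delta+2\mathcal E$ of the best in $\Pi_\theta$. Its expected time and number of interactions are polynomial in $H,|\Omega|,|\mathcal A|,1/\kappa$ and $1/\delta$.*

## 4 Separating examples

### 4.1 The on-policy discrepancy does not certify optimality

The Parity Check analysis of Anonymous (2027) shows that Retrace detects more than the on-policy discrepancy. The next result shows that the additional information can separate tractable from intractable control.

**Theorem 5 (Zero λ-discrepancy with hard control).** *For each rational $\gamma\in[3/4,1)$ there are $c,c'>0$ with the following property. For every $n\ge3$ and symmetric $M\in[0,1]^{n\times n}$, there is a POMDP with observations $\{X,Y\}$, $n$ actions and $O(n^2)$ latent states in which every $\beta\in\Pi$ satisfies:*

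1. *both observations have occupancy at least $c'$;*
2. *$Q^\lambda_{\beta,\beta}$ is the same for all $\lambda\in[0,1]$;*
3. *$J(\beta)=c\,p^\top Mp$, where $p=\beta(\cdot\mid X)$.*

*Maximising $J$ over $\Pi$ is NP-hard on this family. A greedy fixed point can earn an arbitrarily small fraction of the optimal return.*

The environment remembers two earlier actions $i,j$ and pays a multiple of $M_{ia}+M_{ja}-M_{ij}$ for the current action $a$. When all three come from one policy, the effect of each earlier action cancels in expectation. Appendix B.1 schedules these payments so that all TD(λ) critics agree.

### 4.2 Two limits of the certificate

**Proposition 6 (Theorem 1 is unstable).** *There are POMDPs with three actions, $H\to\infty$ and $\min_{\beta\in\Pi,\omega}d_\beta(\omega)\ge1/(3H^2)$, in which $D_{\mu,\pi}\le e^{-\Omega(H)}$ for all $\mu,\pi\in\Pi^\circ$. Yet $J_\mu(\pi)-J(\pi)=\Omega(1)$ for some $\pi\in\Pi$ and some $\mu$ whose action probabilities are all at least $1/H$.*

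Theorem 2 applies to these environments with an exponentially small error. Greedy fixed points are thus nearly optimal even though a frozen buffer can misjudge a distant policy. Appendix B.2 gives the construction.

The comparison class also cannot be enlarged to all history-dependent policies. Draw independent uniform signs $U,V$. Show two symbols in an order determined by $U$, then two other symbols in an order determined by $V$. At a final junction, let the three actions pay $UV$, $-UV$ and $0$.

From the first pair, both orders of the second pair have the same expected trace weight, so $V$ cancels. From later observations, $U$ cancels. Hence $q=0$ solves (1) for all $\mu,\pi,\lambda$, although an agent with memory earns $\gamma^4$. In particular, our hypothesis does not force histories that share an observation to have similar action values.

## 5 Limitations & future work

Our guarantees concern exact critics, a fixed finite representation, discounted-occupancy sampling and the trace pair $(0,1)$. Theorem 2 needs a small discrepancy near every policy, which is more than a small training loss near the current one. Coverage can be very small, and we have not optimised the exponents.

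Theorem 5 uses an observation that recurs under one stationary policy, and makes no claim about time-indexed policies. Proposition 6 concerns evaluation. Whether the policy selected from a frozen buffer has a polynomial guarantee remains open. We also do not analyse how gradient descent finds a memory with small discrepancy.

## 6 Conclusion

Under observation coverage and with at least three actions, a uniformly small Retrace discrepancy ensures that greedy fixed points are nearly the best stationary policies on the representation. The on-policy discrepancy does not ensure this. Off-policy traces were introduced into the discrepancy to reuse data, and they also supply the information needed for a global optimality guarantee.

## A Optimality from the Retrace discrepancy

**Relation to prior work.** The matrix form of the projected operator and its decomposition into clipping cells come from Anonymous (2027). We use the performance-difference identity and conservative policy iteration of Kakade & Langford (2002). Asadi & Littman (2017) introduced policies whose expected action value is a nonexpansive soft maximum, and following smoothed fixed points is familiar from McKelvey & Palfrey (1995). The new steps are the degree argument, the derivation of (2) from the clipping kink, and its integration under a changing kernel.

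### A.1 Matrix form and clipping cells

Write $\bar q(z,a)=q(g(z),a)$. Let $W_\mu$ average a function of $(z,a)$ over $w_\mu(\cdot\mid\omega)$. For any array $x$, set
$$(P^x)_{(z,a),(z',b)}=T(z'\mid z,a)\,x(b\mid g(z')),\qquad N^x=(I-\gamma P^x)^{-1}.$$
The matrix $P^x$ is linear in $x$, and $\|P^x\|_\infty\le\|x\|$. Let $F(\mu,\pi,x)$ be the solution $q$ of
$$W_\mu N^x(r+\gamma P^\pi\bar q-\bar q)=0,\quad\text{equivalently}\quad q=W_\mu N^x(r+\gamma P^{\pi-x}\bar q).\tag{3}$$
Then $Q^0_{\mu,\pi}=F(\mu,\pi,0)$ and $Q^1_{\mu,\pi}=F(\mu,\pi,\mu\wedge\pi)$, where $\wedge$ is the entrywise minimum. The function $F$ is rational. By the contraction theorem quoted in Section 2.2, it is regular wherever $\mu\in\Pi^\circ$, $\pi\in\Pi$ and $0\le x\le\pi$.

A *cell* is specified by nonempty proper sets $S_\omega\subset\mathcal A$. It consists of the pairs in $\Pi^\circ\times\Pi^\circ$ with $\mu<\pi$ on $S$ and $\mu>\pi$ off $S$. Cells are open and nonempty, and together cover almost all pairs. On a cell, $Q^1-Q^0$ equals the rational function
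$$E_S(\mu,\pi)=F(\mu,\pi,\mu\mathbf 1_S+\pi\mathbf 1_{S^c})-F(\mu,\pi,0).$$
Either $E_S\equiv0$, or $D>0$ almost everywhere on that cell.

Summing the flow equation for $d_\mu$ over states with the same observation gives the flow equation of $\mu$ in $M_\mu$. The two observation occupancies therefore agree, and
$$J_\mu(\mu)=J(\mu).\tag{4}$$

### A.2 Proof of Theorem 1

The hypothesis gives $E_S\equiv0$ for every cell. Call $\mu,\pi\in\Pi^\circ$ *linked* if at each observation they give the same probability to some action $a_\omega$.

*Linked pairs.* Take $S_\omega=\{a_\omega\}$. At a linked pair, $\mu\mathbf 1_S+\pi\mathbf 1_{S^c}=\pi$. The identity $E_S=0$ then reads $Q^0_{\mu,\pi}=W_\mu N^\pi r$, where $N^\pi r$ is the latent action value. The performance-difference identity, applied in the latent MDP and in $M_\mu$, gives
$$J(\mu)-J(\pi)=H\sum_\omega d_\mu(\omega)\big((\mu-\pi)\cdot W_\mu N^\pi r\big)(\omega)=J_\mu(\mu)-J_\mu(\pi).$$
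By (4), $J(\pi)=J_\mu(\pi)$ for linked pairs.

*The degree of $J$.* Use affine coordinates on $\Pi$, with one block per observation. Each row of the state-value Bellman system of $M_\mu$ is affine in one block. By Cramer's rule, $J_\mu=u_\mu/v_\mu$ for polynomials that are affine in each block separately.

Write $J=u/v$ with coprime polynomials. Fix $\omega$ and distinct actions $a,b$, and let $\xi=\mathbf 1_{\omega,a}-\mathbf 1_{\omega,b}$. Since there is a third action, $\mu$ and $\mu+t\xi$ are linked for small $t$. Thus $J(\mu+t\xi)$ is a ratio of affine functions of $t$.

On a generic line in direction $\xi$, the restrictions of $u,v$ keep their degrees in $t$ and remain coprime. Indeed, their leading coefficients and resultant are nonzero polynomials in the other coordinates. Hence $\partial_\xi^2u=\partial_\xi^2v=0$. (If $J\equiv0$, take $u=0$ and $v=1$.)

A quadratic form that vanishes on all $\mathbf 1_a-\mathbf 1_b$ vanishes on their span, by polarisation and $(\mathbf 1_a-\mathbf 1_c)-(\mathbf 1_b-\mathbf 1_c)=\mathbf 1_a-\mathbf 1_b$. Therefore $u,v$ are also affine in each block.

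*Identification.* Fix $\mu\in\Pi^\circ$. The polynomial $uv_\mu-u_\mu v$ has degree at most two in each block. It vanishes on $\prod_\omega Z_\omega$, where $Z_\omega$ is the union of the hyperplanes $\{\pi(a\mid\omega)=\mu(a\mid\omega)\}$ within the open simplex. A polynomial of degree at most two that vanishes on three distinct hyperplanes is zero. Applying this to one block at a time gives $uv_\mu=u_\mu v$. Continuity extends $J=J_\mu$ to all of $\Pi$. □

### A.3 Derivatives at an on-policy pair

Fix $\beta\in\Pi^\circ$. Abbreviate $W=W_\beta$, $N=N^\beta$, $Q=Q_\beta=WNr$ and $Q^0=Q^0_{\beta,\beta}$. The hidden part of the action value is $e=Nr-\bar Q$, and it satisfies $We=0$. A *tangent direction* $\xi$ is an array whose rows sum to zero. Define linear maps
$$B[x]=\gamma WNP^xe,\qquad U[\xi]=(\mathrm dW_\beta[\xi])e,\qquad C[\xi]=\gamma WNP^\xi\bar Q-K[\xi].$$
Here $K[\xi]$ is the derivative of $Q^0_{\beta,\pi}$ in $\pi$ at $\pi=\beta$.

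**Lemma 7.** *(a) The derivative of $F(\mu,\pi,x)-F(\mu,\pi,0)$ at $(\beta,\beta,\beta)$ in direction $(\xi_1,\xi_2,x)$ is $U'[\xi_1]+C[\xi_2]+B[x]$ for some linear map $U'$.*

*(b) For tangent $\xi$,*
$$U[\xi](\omega,a)=\frac1{d_\beta(\omega)}\sum_{\omega',b}d_\beta(\omega')\,\xi(b\mid\omega')\,B[\mathbf 1_{\omega,a}](\omega',b).$$

*(c) With $Z=(U+B+C)[\xi]$,*
$$\mathrm dQ_\beta[\xi]-\gamma T_\beta\,\mathrm dV_\beta[\xi]=Z-\gamma T_\beta(\beta\cdot Z)+\gamma T_\beta\big(\xi\cdot(Q^0-Q)\big).$$

*Proof.* Differentiate the first equation in (3), using $N(r+\gamma P^\beta\bar Q-\bar Q)=e$ and $\mathrm dN[x]=\gamma NP^xN$. This gives
$$\mathrm dF=U[\xi_1]+\gamma WNP^{\xi_2}\bar Q+B[x].\tag{5}$$
Subtracting the derivative of $F(\mu,\pi,0)$ proves (a).

For (b), let $n(z'\mid z,b)=\sum_{t\ge1}\gamma^t\Pr_\beta(z_t=z'\mid z_0=z,a_0=b)$. Differentiating the flow equation and expanding $N$ give, respectively,
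$$\mathrm dd_\beta[\xi](z')=\sum_{z,b}d_\beta(z)\,\xi(b\mid g(z))\,n(z'\mid z,b),$$
$$B[\mathbf 1_{\omega,a}](\omega',b)=\sum_z w_\beta(z\mid\omega')\sum_{g(z')=\omega}n(z'\mid z,b)\,e(z',a).$$
Since $We=0$, the derivative of the posterior's normaliser contributes nothing. Thus $d_\beta(\omega)U[\xi](\omega,a)=\sum_{g(z')=\omega}\mathrm dd_\beta[\xi](z')\,e(z',a)$, which proves (b).

For (c), equation (5) gives $\mathrm dQ_\beta[\xi]=K[\xi]+Z$. Combine this with
$$K[\xi]=\gamma T_\beta(\beta\cdot K[\xi]+\xi\cdot Q^0),\qquad \mathrm dV_\beta[\xi]=\beta\cdot\mathrm dQ_\beta[\xi]+\xi\cdot Q.\qquad\square$$

### A.4 From the clipping kink to a differential Bellman equation

**Lemma 8.** *Assume the hypotheses of Theorem 2 and put $k=\lceil\log_2(8H/\varepsilon)\rceil$. Then (2) holds at every $\beta\in\Pi_\theta\cap\Pi^\circ$ with $\sigma=2\cdot10^4H^2k^2\varepsilon/\kappa^2$.*

*Proof.* For $\rho,\rho'\in\Pi$, let
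$$\mu_s=(1-s)\beta+s\rho,\qquad \pi_s=(1-s)\beta+s\rho',\qquad x_s=(1-s)\beta+s(\rho\wedge\rho'),$$
and set $E(s)=F(\mu_s,\pi_s,x_s)-F(\mu_s,\pi_s,0)$. Put $s_0=\kappa/(64H^2)$. For real $s\in[0,s_0/2]$ we have $x_s=\mu_s\wedge\pi_s$ and $\|\mu_s-\pi_s\|\le s_0$, so $\|E(s)\|_\infty\le\varepsilon$.

*A complex bound.* Let $s$ be complex with $|s|\le s_0$. All three arrays have norm at most $1+2|s|$, so their discounted resolvents have norm at most $2H$. The resolvent identity gives
$$\|d_{\mu_s}-d_\beta\|_1\le4H|s|\le\kappa/(16H).$$
Consequently $|d_{\mu_s}(\omega)|\ge\kappa/2$ and $\|W_{\mu_s}-W\|_\infty\le1/(4H)$.

In the second equation of (3), the coefficient of $\bar q$ therefore has norm at most $1-1/(2H)$ when $x=0$. It has norm at most $1/2$ when $x=x_s$, because $\|\pi_s-x_s\|\le|s|$. The two solutions are bounded by $3H$ and $5H$. Thus $E$ is holomorphic on the disc and bounded there by $8H$.

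*The slope.* By Cauchy's estimate, the degree-$k$ Taylor polynomial of each coordinate of $E$ has error at most $8H2^{-k}\le\varepsilon$ on $[0,s_0/2]$. It is therefore bounded by $2\varepsilon$ on that interval.

Markov's inequality states that a real polynomial of degree at most $k$, bounded by $M$ on an interval of length $L$, has derivative at most $2k^2M/L$ in absolute value there (Borwein & Erdélyi, 1995). The slope $G(\rho,\rho')=E'(0)$ hence satisfies
$$\|G(\rho,\rho')\|_\infty\le\varepsilon_1:=512H^2k^2\varepsilon/\kappa.$$

*The kink.* By Lemma 7(a),
$$G(\rho,\rho')=U'[\rho-\beta]+C[\rho'-\beta]+B[\rho\wedge\rho'-\beta].$$
The terms involving $U'$ and $C$ cancel in
$$G(\rho,\rho)+G(\rho',\rho')-G(\rho,\rho')-G(\rho',\rho)=B\big[\,|\rho-\rho'|\,\big].$$

An extreme point $x$ of $\{x\ge0:\|x\|\le1\}$ selects one action at each observation in some set $\Omega'$ and is zero elsewhere. Choose deterministic policies $\rho_1,\rho_2,\rho_3$ that agree off $\Omega'$ and are pairwise different at each point of $\Omega'$, with $\rho_1=x$ there. Then
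$$2x=|\rho_1-\rho_2|+|\rho_1-\rho_3|-|\rho_2-\rho_3|.$$
By convexity, $\|B[x]\|_\infty\le6\varepsilon_1$ whenever $x\ge0$ and $\|x\|\le1$. The slope $G(\beta,\rho')$ now gives $\|C[\rho'-\beta]\|_\infty\le7\varepsilon_1$.

A tangent direction of norm two is a difference of two policies. By homogeneity and Lemma 7(b),
$$\|B[\xi]\|_\infty\le6\varepsilon_1\|\xi\|,\qquad\|C[\xi]\|_\infty\le7\varepsilon_1\|\xi\|,\qquad\|U[\xi]\|_\infty\le6\varepsilon_1\|\xi\|/\kappa.$$
Lemma 7(c) yields (2) with constant $38\varepsilon_1/\kappa+\varepsilon\le\sigma$. □

### A.5 Integrating under a changing kernel

The next statement makes no reference to a POMDP. Write $\ell=\log|\mathcal A|\ge1$ and $\log^+=\max\{0,\log\}$.

**Theorem 9 (Local-to-global principle).** *Let $\beta\mapsto Q_\beta\in[-H,H]^{\Omega\times\mathcal A}$ be $C^1$ on $\Pi^\circ$, and let $V_\beta=\beta\cdot Q_\beta$. Suppose that for each $\beta$, inequality (2) holds for some stochastic matrix $T_\beta$ and all tangent $\xi$. For $\beta,\pi\in\Pi^\circ$, put $\eta=\max_{\omega,a}(Q_\beta(\omega,a)-V_\beta(\omega))$. If $\sigma>0$, then entrywise*
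$$V_\pi-V_\beta\le2H\eta+54H^2\sigma\ell\,\big(1+\log^+(1/\sigma)\big).$$
*If $\sigma=0$, then $V_\pi-V_\beta\le H\eta$.*

*Proof.* **A smoothed greedy rule.** For $y\in\mathbb R^{\mathcal A}$, define
$$m(y)=\log\Big(\tfrac1{|\mathcal A|}\sum_ae^{y_a}\Big),\qquad p(y)=\nabla m(y),\qquad \bar p(y)=\int_0^1p(ty)\,dt.$$
The distribution $\bar p(y)$ has full support, and $\bar p(y)\cdot y=m(y)\ge\max y-\ell$.

For $c\ge1$, let $\varphi(h)=\int_{-\infty}^h\min\{1,(t-c)^+\}\,dt$. Put $\chi(h)=\varphi(h)/h$ for $h>c$, and $\chi(h)=0$ otherwise. The function $\varphi$ is convex and satisfies
$$\varphi(h)\ge h-c-\tfrac12,\qquad 0\le h\varphi'(h)-\varphi(h)\le c+\tfrac12 .$$
The function $\chi$ is $C^1$, takes values in $[0,1]$, and satisfies $0\le\chi'(h)\le1/h$ for $h\ge c$.

For a fully supported distribution $b$, set
$$h=m(y)-b\cdot y,\qquad \psi_{b,c}(y)=b+\chi(h)(\bar p(y)-b),\qquad f_{b,c}(y)=\psi_{b,c}(y)\cdot y=b\cdot y+\varphi(h).$$
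These functions have four properties.

1. $\psi$ is $C^1$ and fully supported. It equals $b$ when $\max y-b\cdot y\le c$.
2. $\nabla f=(1-\varphi')b+\varphi'p$ is a probability vector, and $0\le\max y-f\le\ell+c+\frac12$.
3. $\|\mathrm d\psi(y)[v]\|_1\le5\|v\|_\infty$.
4. $\|\mathrm d\psi(y)[y]\|_1\le2\ell+4$, and $0\le\nabla f\cdot y-f\le\ell+c+\frac12$.

The first two follow from the definitions. The third uses $\|\mathrm d\bar p[v]\|_1\le\frac12\|v\|_\infty$, $|\mathrm dh[v]|\le2\|v\|_\infty$ and $\chi'\le1$. The fourth uses $\mathrm d\bar p(y)[y]=p-\bar p$ and $\mathrm dh(y)[y]=h+\mathrm{KL}(p\,\|\,\mathrm{unif})$, where the divergence lies in $[0,\ell]$.

**The homotopy.** Let $\tau_0=10H\sigma$ if $\sigma>0$, and take any $\tau_0>0$ otherwise. Put $c=1+\eta/\tau_0$. We define maps $\Psi_s:\mathbb R^{\Omega\times\mathcal A}\to\Pi^\circ$ in two consecutive stages, applying the rules separately at each observation.

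- *Stage I.* For $s\in[0,1]$, let $\tau=\tau_0$ and $\Psi_s(y)=(1-s)\psi_{\beta,c}(y/\tau)+s\,\psi_{\pi,1}(y/\tau)$.
- *Stage II.* For $s\in[0,\log^+(2H/\tau_0)]$, let $\tau=\tau_0e^s$ and $\Psi_s(y)=\psi_{\pi,1}(y/\tau)$.

We follow a solution of
$$y=Q_{\Psi_s(y)}.\tag{6}$$
By property 1, $y=Q_\beta$ solves (6) at the start, with policy $\beta$. At the end $\tau\ge2H$, so every solution has policy $\pi$.

**An estimate for the linearised equation.** Let $\Phi_s(y)=\Psi_s(y)\cdot y$, and write $u=\partial_s\Phi_s$ and $j=\|\partial_s\Psi_s\|$. By property 2, the rowwise gradient of $\Phi_s$ is a policy $\hat p$. At a solution of (6), differentiating and applying (2) and property 3 give
$$\dot V=\hat p\cdot\dot y+u,\qquad \dot y=\gamma T\dot V+v,\qquad \|v\|_\infty\le\sigma\big(5\|\dot y\|_\infty/\tau+j\big),$$
where $T$ is stochastic.

The first two equations imply $\|\dot y\|_\infty\le H(\|u\|_\infty+\|v\|_\infty)$. Since $5H\sigma/\tau\le1/2$, we obtain
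$$\|v\|_\infty\le\frac{10H\sigma}\tau\|u\|_\infty+2\sigma j.\tag{7}$$
They also imply $\dot V=\gamma\,\hat p\cdot T\dot V+u+\hat p\cdot v$, and hence
$$\max\dot V\le H\big(\max u+\|v\|_\infty\big).\tag{8}$$

**Existence of the path.** Consider the $y$-Jacobian of $y-Q_{\Psi_s(y)}$ at a solution. A vector in its kernel satisfies the same linearised equations with $u=0$ and $j=0$. By (7), that vector is zero.

The Jacobian is therefore nonsingular at every solution. In each stage the solution set is compact, because it is closed and $\|y\|_\infty\le H$. The implicit function theorem continues the initial solution as a $C^1$ path through each stage. The associated policies run from $\beta$ to $\pi$.

**The change in value.** In Stage I, $j\le2$, and property 2 gives $\|u\|_\infty\le\eta+\tau_0(\ell+\frac32)$. By (7) and (8), each entry of $V$ rises by at most
$$H\Big[\Big(1+\frac{10H\sigma}{\tau_0}\Big)\big(\eta+\tau_0(\ell+\tfrac32)\big)+4\sigma\Big].\tag{9}$$
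For $\sigma>0$, this is at most $2H\eta+54H^2\sigma\ell$.

In Stage II, property 4 gives $j\le2\ell+4$ and $-\tau(\ell+\frac32)\le u\le0$. Hence $\|v\|_\infty\le37H\sigma\ell$ and $\max\dot V\le37H^2\sigma\ell$. For $\sigma>0$ this stage has length $\log^+(1/(5\sigma))$, and adding the two stages proves the claim.

For $\sigma=0$, Stage II does not increase $V$, and (9) tends to $H\eta$ as $\tau_0\downarrow0$. □

### A.6 Proofs of Theorem 2 and its corollaries

*Proof of Theorem 2.* Parametrise $\beta=(1-\theta)\tilde\beta+\theta\pi_{\rm unif}$ by $\tilde\beta\in\Pi^\circ$, and define
$$\tilde Q_{\tilde\beta}(\omega,a)=(1-\theta)Q_\beta(\omega,a)+\theta(\pi_{\rm unif}\cdot Q_\beta)(\omega).$$
Then $\tilde\beta\cdot\tilde Q_{\tilde\beta}=V_\beta$. By Lemma 8, $\tilde Q$ satisfies (2) with the same $\sigma$, after mixing the rows of $T_\beta$ in the same way. Its residual in Theorem 9 is
$$\eta_1(\beta)=\max_{\pi\in\Pi_\theta}\max_\omega\big((\pi-\beta)\cdot Q_\beta\big)(\omega)\le\eta(\beta)+2\varepsilon.$$
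By (4), $J(\beta)$ differs from $\mathbb E_\zeta V_\beta(\omega_0)$ by at most $\varepsilon$, and likewise for $\pi$. Theorem 9 therefore gives
$$J(\pi)-J(\beta)\le2H\eta(\beta)+(4H+2)\varepsilon+54H^2\sigma\ell\big(1+\log^+(1/\sigma)\big).$$
Substitute the value of $\sigma$ and use $\sigma\ge\varepsilon$. Since $\kappa>0$, both $J$ and $\eta$ are continuous on $\Pi_\theta$, so the bound extends to its boundary. □

*Proof of Corollary 3.* Suppose $\Pr(D=0)>1/2$. Then the cells with $E_S\equiv0$ have total probability greater than $1/2$. Fix any $\beta\in\Pi^\circ$. For each such cell, evaluating $E_S$ at $(\beta,\beta)$ gives $Q=Q^0$. Differentiating in $\pi$ gives
$$C[\xi]+B[\xi\mathbf 1_{S^c}]=0\qquad\text{for every tangent }\xi.\tag{10}$$

Fix $\omega$, and let $\mathcal S$ be the family of sets $S_\omega$ occurring in these cells. It has probability greater than $1/2$. Suppose $B[\mathbf 1_{\omega,a}]\ne0$ for some $a$. If two members of $\mathcal S$ differed at $a$ and agreed at some $b$, subtracting their equations (10) with $\xi=\mathbf 1_{\omega,a}-\mathbf 1_{\omega,b}$ would give $B[\mathbf 1_{\omega,a}]=0$. Members that differ at $a$ are therefore complementary.

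Since $\Pr(a\in S_\omega)=1/2$, the family contains a set with $a$ and a set without it. It must then consist of exactly one complementary pair. Permuting the actions produces at least three distinct, equally likely complementary pairs. So $\mathcal S$ has probability at most $1/3$, a contradiction.

Hence $B=0$. Equation (10) gives $C=0$, and Lemma 7 gives (2) with $\sigma=0$ at every $\beta\in\Pi^\circ$. The preceding proof, now using the case $\sigma=0$ of Theorem 9, shows that $\max_{\Pi_\theta}J-J(\beta)\le H\eta(\beta)$ throughout $\Pi_\theta$. This contradicts the hypothesis. □

*Proof of Corollary 4.* The policy gradient is $\mathrm dJ[\xi]=H\sum_\omega d_\beta(\omega)(\xi\cdot Q_\beta)(\omega)$. Since $\Pi_\theta$ is a product over observations,
$$\Gamma(\beta):=\max_{\pi\in\Pi_\theta}\mathrm dJ[\pi-\beta]\ge H\kappa\,\eta_1(\beta).$$

To estimate the gradient, draw independent times $t,t'$, each with law $(1-\gamma)\gamma^t$. Run $\beta$, but use a uniform action at time $t$. Then $H^2|\mathcal A|\,\mathbf 1\{\omega_t=\omega,a_t=a\}\,r_{t+t'+1}$ is an unbiased estimate of the $(\omega,a)$ entry.

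Put $\alpha=\kappa\delta/2$. By Hoeffding's inequality, polynomially many rollouts estimate all the derivatives $\mathrm dJ[\pi-\beta]$ within $\alpha/4$ with high probability. Stop if the largest estimate is at most $3\alpha/4$. Otherwise move towards its maximiser with step $\alpha/(32H^3)$.

Differentiating the latent resolvent twice gives $|J''|\le16H^3$ along such a segment. Each step therefore gains at least $\alpha^2/(128H^3)$, and there are at most $256H^4/\alpha^2$ steps. Take a union bound over them. At termination $\Gamma\le\alpha$, so $2H\eta(\beta)\le\delta+4H\varepsilon$. Theorem 2, with $C_0\ge4$, completes the proof. □

## B The separating environments

### B.1 Proof of Theorem 5

The payment below is a sampled form of the supporting-hyperplane scoring formula of Savage (1971). The reduction from the Motzkin–Straus programme follows Vlassis et al. (2012).

**Environment.** The environment draws a hidden script $\varsigma\in\{X,Y\}^{\mathbb N}$ and displays it regardless of the actions. Time $t$ is *payable* if $\varsigma_t=X$ and $X$ has already appeared at least twice. Let $i,j$ be the actions taken at its first two appearances. At a payable time, action $a$ earns
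$$k_t(\varsigma)\,(M_{ia}+M_{ja}-M_{ij}).$$
At other times the reward is zero and we set $k_t=0$.

Put $v(X)=1$, $v(Y)=b$ and $\Delta_t=k_t+\gamma v(\varsigma_{t+1})-v(\varsigma_t)$. We choose the script law, $b$ and the weights $k_t$ so that
$$\mathbb E\Delta_t=0\qquad(t\ge0),\tag{11}$$
$$\mathbb E\sum_t\gamma^t\mathbf 1\{\varsigma_t=Y\}\Delta_{t+l}=0\qquad(l\ge0).\tag{12}$$
Together these imply (12) with $X$ in place of $Y$.

**The schedule.** Use five scripts with the following unnormalised probabilities.

| Script | $X^\infty$ | $XXYX^\infty$ | $YX^\infty$ | $YYX^\infty$ | $YYXY^\infty$ |
|---|---|---|---|---|---|
| Weight | $w$ | $w$ | $y$ | $1-y-m$ | $m$ |

Equation (11) for $t=0,1$ and equation (12) for $l=0$ involve no payments. They are solved by
$$b=\frac{\gamma^2(1+w)-2w}{1-\gamma^2w},\qquad y=\frac{(1-\gamma)(2w+b)}{\gamma(1-b)},$$
$$m=\frac{(\gamma^2w+y)(\gamma-b)+(1-y)(\gamma^2-b)}{\gamma^3b}.$$
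As $w\downarrow0$, these tend to $\gamma^2$, $\gamma/(1+\gamma)$ and $(1-\gamma)/(\gamma^3(1+\gamma))$, respectively. Since $1-\gamma<\gamma^3$ for $\gamma\ge3/4$, all five weights are positive for a small rational $w>0$. Fix such a $w$.

Set $k_t=0$ on the last three scripts. For each $l\ge1$, choose $k_{2+l}$ on the second script to satisfy (12). Then, for each $t\ge2$, choose $k_t$ on the first script to satisfy (11). All these times are payable. The second choice preserves (12), because the first script contains no $Y$.

Both sequences of weights are constant for $t\ge5$. The latent state thus needs only the script, the time capped at five, and at most two stored actions. Both observations have positive initial probability depending only on $\gamma$, which proves item 1.

**Agreement of the critics.** Let $f=p^\top Mp$. By (11), $\mathbb E\sum_t\gamma^tk_t=\mathbb Ev(\varsigma_0)>0$. Define
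$$\bar k=\frac{\mathbb E\sum_t\gamma^tk_t}{\mathbb E\sum_t\gamma^t\mathbf 1\{\varsigma_t=X\}}>0,\qquad q(X,a)=f+2\bar k\big((Mp)_a-f\big),\qquad q(Y,a)=bf.$$
Then $\beta\cdot q=fv$.

Conditional on the script and on any one earlier action, the reward at time $t$ has mean $k_tf$. For example, conditioning on $i$ gives $k_t((Mp)_i+f-(Mp)_i)$. So, given the script and $a_t=a$, the TD residual of $q$ at lag $l\ge1$ has mean $f\Delta_{t+l}$. At lag zero its mean is
$$f\Delta_t+2\big((Mp)_a-f\big)\big(k_t-\bar k\,\mathbf 1\{\varsigma_t=X\}\big).$$
Average over the script and over $t$ with weights $\gamma^t\mathbf 1\{\varsigma_t=\omega\}$. By (12), its counterpart for $X$, and the definition of $\bar k$, every lag contributes zero. Hence $q$ solves (1) on policy for every $\lambda$.

Finally, $J(\beta)=f\,\mathbb Ev(\varsigma_0)$. Rescaling rewards into $[-1,1]$ by a constant depending only on $\gamma$ gives items 2 and 3.

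**Consequences.** For $M=\mathrm{diag}(1,\delta,0)$ with $0<\delta<1$, always choosing the second action is greedy for its own critic and earns a fraction $\delta$ of the optimum.

If $M$ is the adjacency matrix of a graph with clique number $k$, then $\max_pp^\top Mp=1-1/k$ (Motzkin & Straus, 1965). Approximating the optimal return within $c/(3n^2)$ therefore determines $k$, and is NP-hard. □

### B.2 Proof of Proposition 6

**Environment.** Let $n\ge5$ and $H=2n+1$. Each round passes through observations $(t,s)$, with layer $t=1,\dots,2n$ and sign $s=\pm1$, and then through a junction. The first round starts with a uniform sign.

At layers $t<2n$, the action *keep* retains the sign with probability $1-1/n$ and otherwise redraws it uniformly. The other two actions always redraw it. Layer $2n$ pays $s$, and all other rewards are zero.

Each round carries a hidden flag $f$. It equals one exactly when there was a previous round and *keep* was not used at any layer $t<2n$ of that round. At the junction, the next sign is $+1$ if the current round's flag is one, and uniform otherwise.

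The first round alone gives every observation occupancy at least $\gamma^{2n}/(2nH)\ge1/(3H^2)$, under every policy.

**Evaluation error.** Let $\pi$ always keep. No flag is raised, so $J(\pi)=0$. Let $\mu$ keep with probability $1/(2n)$ and split the remainder equally. Its posterior flag probability at the junction is
$$\bar f=\gamma^H\big(1-\tfrac1{2n}\big)^{2n-1}=\Omega(1).$$
In $M_\mu$, every round has nonnegative expected reward under $\pi$. The second round contributes $\gamma^{4n}\bar f(1-1/n)^{2n-1}=\Omega(1)$.

**The discrepancy.** Now take arbitrary $\mu,\pi\in\Pi^\circ$. For $t<2n$, let $\bar\mu_t,\bar\pi_t$ be their keep probabilities at layer $t$, averaged over the two signs. Let $q=Q^0_{\mu,\pi}$, and again write $\bar f$ for the posterior flag probability at the junction.

The latent expected TD residual of $q$ vanishes away from the junction. At the junction it is $\gamma(f-\bar f)\Delta$, where $\Delta$ is half the difference of $\pi\cdot q$ between $(1,+)$ and $(1,-)$. Backward induction gives $|\Delta|\le\prod_t\bar\pi_t$. By contraction, $D_{\mu,\pi}$ is at most $H$ times the supremum norm of the left side of (1), evaluated at $q$ with $\lambda=1$. We bound this in three cases.

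*Case 1: $\sum_t(1-\bar\pi_t)\ge n/10$.* Then $|\Delta|\le e^{-n/10}$.

*Case 2: $\sum_t\bar\mu_t\ge n/10$.* The sign is uniform after any action other than keep. Hence each flag has probability at most $e^{2-n/10}$ under $\mu$, even if one action is forced. Conditioning on the starting observation increases this by at most a factor $3H^2$. The expected absolute residual at every lag is therefore $e^{-\Omega(n)}$.

*Case 3: both sums are below $n/10$.* At either sign of layer $t$, the expected trace coefficient is at most $2\bar\mu_t+2(1-\bar\pi_t)$. By the arithmetic–geometric mean inequality, a trace crossing layers $n+1,\dots,2n-1$ has expected weight at most $2^{-(n-1)}$.

Only two kinds of term avoid such a crossing. One is the lag-zero term at the junction, which has mean zero. The other is the first junction reached from an observation $(t,s)$ with $t>n$. Given the starting pair, its trace is independent of $f$.

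Before conditioning on the sign, the posterior flag probability at layer $t$ is $\bar f$. The sign depends on the flag only through the sign at layer one. The first $n$ transitions contract this dependence in total variation by a factor at most $\prod_{u\le n}\bar\mu_u\le10^{-n}$. Each sign has probability at least $1/(2n)$, so
$$|\Pr(f=1\mid t,s)-\bar f|\le2n\,10^{-n}.$$

Summing the discounted terms gives $D_{\mu,\pi}\le\mathrm{poly}(n)\,e^{-n/10}$ in all three cases. □
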